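\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Pb}{\mathrm P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rec}{\mathrm{Rec}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{\bf The Price of a Weak Factor for Response-Blind Decorrelation in Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor-adjusted model selection decorrelates the covariates and then solves an $L^1$-penalized regression. Its guarantees assume pervasive factors. This paper determines how far that assumption can be relaxed if the first step may be any linear transformation of the observations, with any positive penalty weights, computed from the covariates alone. Consider a Gaussian linear model with $p$ standardized covariates driven by one factor, and $s$ active variables, where $\log p\ll s=p^{o(1)}$. Suppose the loadings are unknown and their squares sum to at least $p^\alpha$. For coefficients above the usual $\sqrt{\log p/n}$ level, the worst-case sample size for sign consistency is $(2+o(1))s\log p$ when $1/2<\alpha<1$, and $(2+o(1))s^2\log p$ when $\alpha<1/2$. The quadratic lower bound is the main result. It holds at every signal strength and along the whole solution path, and it uses no computational assumption. A semidefinite program attains it. For equal weights, a finite-precision first step and $p^{o(1)}$ tuning parameters, the quadratic lower bound extends to generalized linear models. Methods that adapt the weights to the response, or threshold the fit, are not subject to it.
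\end{abstract}

\section{Introduction}

Large economic data sets are strongly dependent across variables, and this dependence obstructs model selection. The LASSO (Tibshirani, 1996) recovers $s$ active variables among $p$ independent Gaussian covariates from about $2s\log p$ observations (Wainwright, 2009). With correlated covariates it can fail at every sample size (Zhao and Yu, 2006). A popular remedy is to remove the dependence first. The FarmSelect method of Fan, Ke and Wang (2020) estimates latent factors by principal components and leaves them unpenalized in the regression. For pervasive factors, those authors prove sign consistency and find that estimating the factors costs almost nothing. They also point out that other decorrelation procedures can replace principal components in the first step. This raises a question: can a better first step dispense with pervasiveness?

A small example shows what is at stake. Let the covariates have unit variance and share one factor. Give loading $2A/s$ to each of $s$ active variables with positive coefficients, loading $1/2$ to one inactive variable, and loading zero to the rest. We call that inactive variable the \emph{hub}. For large $s$, no correlation exceeds $A/s$. However, the correlations between the hub and the active variables add up to $A$, so the irrepresentable condition fails when $A>1$. Projecting out the factor would cure this. But correlations of size $A/s$ are buried among spurious ones of size $\sqrt{2\log p/n}$ until $n$ is of order $s^2\log p$. A factor can thus be strong enough to defeat the LASSO and too weak to be found.

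This does not yet prove that decorrelation fails, since a transformation might repair the design without locating the factor. We show that none does. We consider all \emph{blind adjustments}, meaning all linear transformations of the observations and all positive penalty weights that are computed without the response. In the Gaussian one-factor model of Section 2, with squared loadings summing to at least $p^\alpha$ and $\log p\ll s=p^{o(1)}$, the worst-case threshold for sign consistency is
\begin{equation}\label{nstar}
n^*(\alpha)=\begin{cases}2s^2\log p,&0\le\alpha<1/2,\\ 2s\log p,&1/2<\alpha<1.\end{cases}
\end{equation}
Pervasiveness corresponds to $\alpha=1$. It can therefore be weakened to any $\alpha>1/2$ at no cost, and FarmSelect with standardized columns is then optimal among blind adjustments. Below $1/2$, every blind adjustment needs $s$ times as many observations. We attain the larger threshold by a semidefinite program that never estimates the factors. For $s=p^{\nu+o(1)}$ with $0<\nu\le1/5$ and $\alpha<1/2-2\nu$, the two bounds still match up to a constant.

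The difficulty in the lower bound is that the adjustment is computed from the very columns on which it is tested. We show that the planted design is close to a design with independent columns in which \emph{almost every} column serves as a hub, each for its own active set. All these active sets lie in a small pool of columns. The adjustment then faces about $p$ independent tests with only $o(p/\log p)$ relevant parameters, and a uniform law of large numbers applies. The comparison of the two designs uses soft covering and the likelihood encoder from information theory (Wyner, 1975; Cuff, 2013).

Many blind adjustments have been proposed. They include factor profiling (Kneip and Sarda, 2011; Wang, 2012), the Puffer transformation (Jia and Rohe, 2015), the trim transform (\'Cevid, B\"uhlmann and Meinshausen, 2020) and covariate rescaling (Kelner et al., 2024). Wauthier, Jojic and Jordan (2013) analyze the weaknesses of three particular preconditioners. Nouraie and Muller (2026) describe the information lost by exact decorrelation when $p<n$. Kelner et al.\ (2021) prove lower bounds against all changes of basis in the parameter space; their examples are ill-conditioned and concern estimation.

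Quadratic dependence on $s$ is known in two other settings. Kelner et al.\ (2024) and Buhai, Ding and Tiegel (2024) obtain it for prediction by polynomial-time algorithms, conditionally on the hardness of a sparse principal component problem. Chen et al.\ (2026) show that $n\gtrsim s^2$ is needed for selection when the signal and noise are chosen after the design is seen. In our lower bound the signal is fixed in advance, the noise is independent and computation is unrestricted. We know of no earlier lower bound for factor models that covers all data-driven decorrelations of this kind.

Section 2 sets up the problem, Section 3 describes the semidefinite adjustment, and Section 4 states the results. Proofs are in the appendices.

Throughout, $X_l$ is the $l$th column of $X$, and $X_S$ collects the columns indexed by $S$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $P_V$ for the orthogonal projection onto the span of $V$. The smallest absolute value of a nonzero entry of $\beta^*$ is $\beta^*_{\min}$. Limits are taken as $p\to\infty$, with $n$ and $s<p$ depending on $p$.

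\section{Problem setup}

\subsection{Factor model}

We observe $y\in\R^n$ and $X\in\R^{n\times p}$ with
\begin{equation}\label{model}
y=X\beta^*+\eps,\qquad X=FB^T+U .
\end{equation}
Here $F\in\R^{n\times K}$ holds the factors, $B\in\R^{p\times K}$ holds the loadings, and $\beta^*$ has at most $s$ nonzero entries. The entries $u_{tl}\sim N(0,d_l)$ are independent, $\eps\sim N(0,\sigma^2I_n)$ with $\sigma>0$, and $F,U,\eps$ are independent.

\begin{defn}[Factor strength]
For $\alpha\in[0,1)$, let $\mathcal F_\alpha$ be the set of $b\in\R^p$ with $\max_lb_l^2\le1/2$ and $\|b\|^2\ge p^\alpha$. Each $b$ stands for the model with $K=1$, $B=b$, $F=f\sim N(0,I_n)$ and $d_l=1-b_l^2$.
\end{defn}

\subsection{Blind adjustments}

\begin{defn}[Blind adjustment]
A blind adjustment is a measurable, possibly randomized, map $X\mapsto(Q,w)$, where $Q$ is an $n\times n$ positive semidefinite matrix and $w\in(0,\infty)^p$. It is followed by the problem
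\begin{equation}\label{lasso}
\min_{\beta\in\R^p}\Big\{\frac1{2n}(y-X\beta)^TQ(y-X\beta)+\lambda\sum_{l=1}^pw_l|\beta_l|\Big\}.
\end{equation}
We denote by $\Rec$ the event that, for some $\lambda>0$, this problem has a unique solution $\hat\beta$ and $\sign(\hat\beta)=\sign(\beta^*)$.
\end{defn}

Multiplying $(y,X)$ on the left by a matrix $M$ corresponds to $Q=M^TM$. Adding unpenalized regressors $Z$ corresponds to $Q=I_n-P_Z$. In particular, FarmSelect has $Q=I_n-P_{\hat F}$, where $\hat F$ holds the leading eigenvectors of $XX^T$. Standardizing the adjusted columns corresponds to the weights
\begin{equation}\label{std}
w_l=G_{ll}^{1/2},\qquad G=X^TQX/n .
\end{equation}
An upper bound on $\Pb(\Rec)$ applies to every rule for choosing $\lambda$, even one that knows $\beta^*$.

\section{Factor adjustment by semidefinite programming}

If $F$ were observed, the choice $Q=I_n-P_F$ would leave independent columns. Although $F$ cannot always be estimated, we can search for a matrix $Q$ that works equally well. Fix $\tau\in(0,1/4)$ and an integer $2\le q\le s$.

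\medskip
\emph{Step 1: Decorrelation.} With $G=X^TQX/n$ and $0/0=0$, maximize $\min_lG_{ll}$ over $0\preceq Q\preceq I_n$, subject to
\begin{align}
\sum_{i\in J}\frac{G_{il}^2}{G_{ii}}&\le\frac{(1-2\tau)^2}{s}\,G_{ll}&&\text{for all }|J|=s\text{ and }l\notin J,\label{C1}\\
G_{JJ}&\succeq\Big(1-\tau\,\frac{q-1}{s-1}\Big)\diag(G_{JJ})&&\text{for all }|J|=q.\label{C2}
\end{align}

\emph{Step 2: Selection.} Solve \eqref{lasso} with this $Q$, the weights \eqref{std} and
\begin{equation}\label{lambda}
\lambda=\frac{2\sigma}{\tau}\sqrt{\frac{\log p}{n}} .
\end{equation}

The feasible set in Step 1 is compact and convex, and it contains $Q=0$. For each $l$, constraint \eqref{C1} bounds the sum of the $s$ largest among $p-1$ quadratic-over-linear functions. Step 1 is therefore a semidefinite program, of size polynomial in $n$ and $p$ when $q$ is fixed.

Semidefinite programs that reduce the pairwise coherence of a frame appear in Sasmal et al.\ (2016). Constraint \eqref{C1} is a variant of the cumulative coherence of Tropp (2004). Certifying sparse eigenvalues through small subsets, as in \eqref{C2}, follows Koiran and Zouzias (2014).

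\section{Theoretical results}

\subsection{Lower bounds for a weak factor}

\begin{ass}[Dimensions]\label{dim}
We have $\log p=o(s)$ and $\log s/\log p\to\nu\in[0,1/5]$.
\end{ass}

Set $\kappa_\nu=(\sqrt{1-\nu}-\sqrt\nu)^2$, so that $\kappa_0=1$ and $\kappa_\nu\ge1/5$. Fix any positive numbers $a_1,\dots,a_s$, which may depend on $p$. Let $\mathcal B$ be the set of vectors in $\R^p$ obtained by placing these numbers in $s$ distinct coordinates and zeros elsewhere.

\begin{thm}\label{lower}
Suppose that Assumption \ref{dim} holds, $0\le\alpha<1/2-2\nu$, and
\[
n\le 2r\kappa_\nu\,s^2\log p\quad\text{for a constant }r\in(0,1).
\]
Then every sequence of blind adjustments satisfies
\[
\limsup_{p\to\infty}\ \inf_{b\in\mathcal F_\alpha,\ \beta^*\in\mathcal B}\Pb(\Rec)\le\min\Big\{\frac{3+\sqrt r}{4},\ 7\sqrt r\Big\}<1 .
\]
If the adjustments use equal weights, the left side is zero.
\end{thm}

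In particular, the worst-case probability of recovery tends to zero for all blind adjustments when $n=o(s^2\log p)$. The designs used in the proof have all correlations of order at most $1/s$.

Fan, Ke and Wang (2020) treat general $M$-estimators, and the obstruction persists there. Let $y=g(X\beta^*,\eps)$, where $g$ is any measurable function and $\eps$ is any random element independent of $X$. This includes generalized linear models. Let $\Xi$ be a finite set. Each $\xi\in\Xi$ specifies a convex differentiable loss $L_\xi(y,\cdot)$ on $\R^n$, a matrix $Z_\xi$ of unpenalized regressors, and a finite grid $\Lambda_\xi\subset(0,\infty)$. The first step selects $\hat\xi=\hat\xi(X)$, and the second solves
\begin{equation}\label{mest}
\min_{\beta,\gamma}\big\{L_{\hat\xi}(y,X\beta+Z_{\hat\xi}\gamma)+\lambda\|\beta\|_1\big\}.
\end{equation}

\begin{thm}\label{glm}
Suppose that the conditions of Theorem \ref{lower} hold, $\log|\Xi|=o(p)$ and $\max_\xi|\Lambda_\xi|=p^{o(1)}$. For every sequence of rules $\hat\xi$,
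\[
\inf_{b\in\mathcal F_\alpha,\ \beta^*\in\mathcal B}\Pb\big(\text{for some }\lambda\in\Lambda_{\hat\xi},\text{ a solution of \eqref{mest} has }\sign(\hat\beta)=\sign(\beta^*)\big)\to0 .
\]
\end{thm}

The condition on $\Xi$ allows up to $n$ estimated factors, obtained by any method and stored with $p^{1/6}$ bits per entry.

\subsection{A matching upper bound}

\begin{thm}\label{sdp}
For every $\eta>0$ there are constants $\tau$ and $q$ with the following property. Consider model \eqref{model} with $\min_ld_l\ge d>0$. Suppose that $s\to\infty$, $K\le n/2$ and
\[
n-K\ge(2+\eta)s^2\log p .
\]
If $\beta^*_{\min}\ge12\lambda/\sqrt d$, then with probability tending to one the procedure of Section 3 has a unique solution $\hat\beta$ and $\sign(\hat\beta)=\sign(\beta^*)$. The convergence is uniform in $\beta^*$, $B$, $(d_l)$ and the law of $F$.
\end{thm}

The factors may have any strength and any serial dependence, and the procedure does not use their number.

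\subsection{The transition in factor strength}

\begin{thm}\label{strong}
Let Assumption \ref{dim} hold and fix $\eta\in(0,1)$.

(i) Suppose that $1/2+\nu<\alpha<1$ and $n\ge(2+\eta)s\log p$. Use FarmSelect with one principal component, the weights \eqref{std} and the tuning parameter \eqref{lambda}, with $\tau$ from Theorem \ref{sdp}. With probability tending to one its solution is unique and has the correct signs, uniformly over $b\in\mathcal F_\alpha$ and $s$-sparse $\beta^*$ with $\beta^*_{\min}\ge12\lambda$.

(ii) If $0\le\alpha<1$ and $n\le(2-\eta)s\log p$, then every sequence of blind adjustments satisfies $\limsup_p\inf_{b\in\mathcal F_\alpha,\beta^*\in\mathcal B}\Pb(\Rec)<1$.
\end{thm}

Call a sequence of blind adjustments \emph{consistent over} $\mathcal F_\alpha$ if, for some constant $C$, we have $\Pb(\Rec)\to1$ uniformly over $b\in\mathcal F_\alpha$ and $s$-sparse $\beta^*$ with $\beta^*_{\min}\ge C\sigma\sqrt{\log p/n}$. Theorems \ref{lower}, \ref{sdp} and \ref{strong} give the following.

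\begin{cor}
Let $\log p=o(s)$, $\log s=o(\log p)$, $\alpha\in[0,1)\setminus\{1/2\}$ and $\eta\in(0,1)$. With $n^*$ as in \eqref{nstar}, a sequence of blind adjustments that is consistent over $\mathcal F_\alpha$ exists if $n\ge(1+\eta)n^*(\alpha)$. None exists if $n\le(1-\eta)n^*(\alpha)$.
\end{cor}

\begin{rem}
The extra factor $s$ is entirely the cost of not knowing the loadings. If $b$ is known, draw $\tilde f$ from the conditional law of $f$ given $X$ and take $Q=I_n-P_{\tilde f}$. Since $(X,\tilde f)$ has the law of $(X,f)$, the proof of Theorem \ref{strong}(i) shows that $(2+\eta)s\log p$ observations suffice at any factor strength.
\end{rem}

\begin{rem}
The lower bounds concern blind adjustments, and using the response avoids them. On $\mathcal F_\alpha$ the covariance matrix has unit diagonal and eigenvalues at least $1/2$. Restricted eigenvalues are therefore bounded below once $n\gtrsim s\log p$ (Raskutti, Wainwright and Yu, 2010), and a thresholded LASSO recovers sufficiently large coefficients.
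\end{rem}

\begin{rem}
We do not settle the case $\alpha=1/2$ or the sharp constant for weak factors when $\nu>0$, and our upper bounds cover only the linear model. The lower bound also uses that the covariates have equal variances. If the \emph{idiosyncratic} variances were known to be equal, column norms would carry information about the loadings, and the threshold could be lower.
\end{rem}

\appendix

\section{Some preliminary results}

The first lemma combines the Vapnik--Chervonenkis inequality (Devroye and Lugosi, 2001, Chapter 3) with Warren's bound on sign patterns (Warren, 1968; Goldberg and Jerrum, 1995).

\begin{lem}\label{vc}
Let $\Gamma_N$ be the empirical measure of $N$ independent draws from $\Gamma$. If the events $\{E_\xi\}$ pick out at most $\Pi$ subsets of any $N$ points, then
\[
\E\sup_\xi|\Gamma_N(E_\xi)-\Gamma(E_\xi)|\le2\sqrt{2\log(2\Pi)/N}.
\]
Suppose that $\xi\in\R^D$ with $D\le N$, and that membership of each point in $E_\xi$ is determined by the signs of at most three polynomials in $\xi$ of degree at most $\ell$. Then one can take $\Pi=(24e\ell N)^D$.
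\end{lem}

Let $\mathcal U$ be the event that every nonzero $h\in\R^n$ satisfies
\begin{equation}\label{U}
\#\{l:|X_l^Th|>\|h\|/2\}>p/2,\qquad \|X^Th\|_\infty\ge\tfrac12\sqrt{\log p}\,\|h\| .
\end{equation}
If $X$ has independent $N(0,1)$ entries and $n\le p^{2/5+o(1)}$, then $\Pb(\mathcal U)\to1$. Indeed, by Lemma \ref{vc}, with probability tending to one all sets $\{x:|x^Th|>t\}$ have empirical and Gaussian measures within $p^{-1/4}$ of each other. It remains to note that $|N(0,1)|$ exceeds $1/2$ with probability above $0.6$, and exceeds $\frac12\sqrt{\log p}$ with probability $p^{-1/8+o(1)}$.

For $\rho\in[0,1)$ and $v\in\R^n$, let $L_{\rho,v}$ be the density of $N(\rho v,(1-\rho^2)I_n)$ with respect to $N(0,I_n)$. The next lemma is a Gaussian soft covering bound.

\begin{lem}\label{cover}
Let $v,g_1,\dots,g_m$ be independent $N(0,I_n)$ vectors. For $t\in(0,1]$,
\[
\E\Big|\frac1m\sum_{i=1}^mL_{\rho,v}(g_i)-1\Big|\le4m^{-t/(1+t)}\exp\Big(\frac{tn\rho^2}{2(1-\rho^2)}\Big).
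\]
\end{lem}

\begin{proof}
Write $L=L_{\rho,v}(g_1)$. A bivariate Gaussian integral in each coordinate gives
\[
\E L^{1+t}=(1-\rho^2)^{-tn/2}(1-t^2\rho^2)^{-n/2}\le\exp\Big(\frac{t(1+t)n\rho^2}{2(1-\rho^2)}\Big).
\]
Also $\E|L-1|^{1+t}\le\E L^{1+t}+1\le2\E L^{1+t}$. Independent centered variables satisfy $\E|\sum Y_i|^{1+t}\le2\sum\E|Y_i|^{1+t}$ (von Bahr and Esseen, 1965). Applying this conditionally on $v$ bounds the $(1+t)$th absolute moment of the centered average by $4m^{-t}\E L^{1+t}$. Jensen's inequality finishes the proof.
\end{proof}

The last lemma is the primal-dual witness argument of Wainwright (2009), in the form we need.

\begin{lem}\label{pdw}
Fix $X$ and $0\preceq Q\preceq I_n$ such that the weights \eqref{std} are positive, and put $R_{il}=G_{il}/(w_iw_l)$. Let $S$ be the support of $\beta^*$, $\varsigma=\sign(\beta^*)$, and $\lambda$ as in \eqref{lambda}. Suppose that $R_{SS}\succeq I/2$, that $w_i|\beta^*_i|\ge6\lambda$ for $i\in S$, and that
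\begin{equation}\label{ic}
|R_{lJ}R_{JJ}^{-1}\varsigma_J|\le1-\tau\quad\text{for all }l\in[p],\text{ with }J=S\setminus\{l\}.
\end{equation}
Then, with probability at least $1-2/p$, problem \eqref{lasso} has a unique solution with signs $\varsigma$.
\end{lem}

\begin{proof}
In the variables $\tilde\beta_l=w_l\beta_l$, the problem is a LASSO with design $\tilde X=Q^{1/2}X\diag(w)^{-1}$, Gram matrix $R$ and Gaussian noise $\tilde\eps=Q^{1/2}\eps$ of covariance at most $\sigma^2I_n$. Consider the candidate supported on $S$ with value
\[
\tilde\beta^*_S+R_{SS}^{-1}\tilde X_S^T\tilde\eps/n-\lambda R_{SS}^{-1}\varsigma_S .
\]
For $l\in S$, block inversion gives $(R_{SS}^{-1}\varsigma_S)_l=(R_{SS}^{-1})_{ll}(\varsigma_l-R_{lJ}R_{JJ}^{-1}\varsigma_J)$, which is at most $4$ in absolute value. Each coordinate of the noise term has variance at most $2\sigma^2/n$. Its absolute value is below $2\lambda$ except with probability $2p^{-2}$, and then the sign is correct.

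For $l\notin S$, the inner product of $\tilde X_l/n$ with the residual is
\[
\lambda R_{lS}R_{SS}^{-1}\varsigma_S+\tilde X_l^T(I_n-P_{\tilde X_S})\tilde\eps/n .
\]
The second term has variance at most $\sigma^2/n$, so its absolute value is below $\tau\lambda$ except with probability $2p^{-2}$. Strict dual feasibility and $R_{SS}\succ0$ give optimality and uniqueness.
\end{proof}

\section{Proofs of Section 4}

\subsection{The planted model}

Let Assumption \ref{dim} hold, and fix a constant $A>1$ with
\begin{equation}\label{A}
\kappa:=\limsup\frac{A^2n}{2s^2\log p}<\kappa_\nu .
\end{equation}
In particular $n\le p^{2\nu+o(1)}\le p^{2/5+o(1)}$. Put $\delta=2A/s$ and $m=\lceil p/(s\log^2p)\rceil$.

Draw disjoint sets $T_1,\dots,T_s\subset[p]$ of size $m$ uniformly at random. We write $T$ both for this list and for its union, the \emph{pool}. Draw the hub $j$ uniformly from $[p]\setminus T$, and draw $i_k$ uniformly from $T_k$, all independently given $T$. Let $S=(i_1,\dots,i_s)$ and set
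\[
b_j=1/2,\qquad b_{i_k}=\delta,\qquad\beta^*_{i_k}=a_k,
\]
with all other entries of $b$ and $\beta^*$ equal to zero. Generate the data with $f\sim N(0,I_n)$ and $d_l=1-b_l^2$. In Sections B.1--B.3, $\Pb$ is the joint law of $(T,j,X,S,\eps)$. The pool is a device for the proof, and the adjustment does not see it. Any random seed of the adjustment is independent of these variables under all laws below.

Regressing the hub on the active variables gives
\begin{equation}\label{hub}
X_j=cX_S\one+\vartheta z,\qquad c=\frac{\delta/2}{1+(s-1)\delta^2},\qquad\vartheta^2=1-cs\delta/2 .
\end{equation}
Here $cs\to A$, $0<\vartheta<1$, and $z\sim N(0,I_n)$ is independent of $(W,S,\eps)$, where $W=(T,X_T)$.

\begin{lem}\label{null}
There is a law $\Pb_0$ of $(T,j,X,S,\eps)$, at total variation distance $\Delta=o(1)$ from $\Pb$, with the following properties. The laws of $(T,j)$ and $\eps$ are unchanged. The matrix $X$ has independent $N(0,1)$ entries, and $X$, $(T,j)$ and $\eps$ are independent. Given these, $S$ is drawn from a kernel $\pi(\cdot\mid W,X_j)$ that depends only on $W$ and the vector $X_j$.
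\end{lem}

\begin{proof}
Condition on $(T,j)$. The columns outside $T\cup\{j\}$ and the noise need no change. Generate the rest in the order $X_j,(X_{T_1},i_1),\dots,(X_{T_s},i_s)$.

Under $\Pb$, the law of $X_{i_k}$ given the earlier steps is $N(\rho_kv_k,(1-\rho_k^2)I_n)$. Here $v_k\sim N(0,I_n)$ is a fixed linear combination of $X_j,X_{i_1},\dots,X_{i_{k-1}}$. Conditioning $f$ on these columns gives
\[
\rho_k^2=\delta^2\frac{\chi_k}{1+\chi_k},\qquad\chi_k=\frac13+\frac{(k-1)\delta^2}{1-\delta^2}.
\]
Thus $\rho_k^2=(1+o(1))A^2/s^2$ uniformly in $k$.

Write $L_k=L_{\rho_k,v_k}$. With respect to standard Gaussian measure times counting measure, step $k$ has density $L_k(X_{i_k})/m$. Define $\Pb_0$ by using instead the density
\[
L_k(X_{i_k})\Big/\sum_{i\in T_k}L_k(X_i).
\]
This sums to one over $i_k$. Hence $X_{T_k}$ is standard Gaussian and independent of the earlier steps, and $\Pb_0$ has the stated structure.

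The total variation distance between the two kernels at step $k$ is half the Gaussian mean of $|m^{-1}\sum_{i\in T_k}L_k(X_i)-1|$. Replace the kernels one at a time, starting from the last, so that the past always has its law under $\Pb$. Lemma \ref{cover} gives, for fixed $t\in(0,1]$,
\[
\Delta\le2s\,m^{-t/(1+t)}p^{t\kappa+o(1)}=p^{\nu+t\kappa-(1-\nu)t/(1+t)+o(1)} .
\]
If $\nu=0$, choose $t$ with $(1+t)\kappa<1$. If $\nu>0$, choose $t=\sqrt\nu/(\sqrt{1-\nu}-\sqrt\nu)$. This is at most one because $\nu\le1/5$, and the exponent becomes $t(\kappa-\kappa_\nu)+o(1)$. In both cases $\Delta\to0$.
\end{proof}

Let $\omega=(S,z,\eps)$, and let $\Gamma_W$ be its conditional law given $W$ under $\Pb$. Under $\Gamma_W$, the vector $z$ is standard Gaussian and independent of $(S,\eps)$. The next lemma lets us treat $\omega$ as if it were drawn after the adjustment.

\begin{lem}\label{fresh}
For each $W$, let $\{E_{W,\xi}\}_\xi$ be events for $\omega$ that pick out at most $e^{o(p)}$ subsets of any $p$ points, uniformly in $W$. For every choice $\hat\xi=\hat\xi(X,T)$,
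\[
\Pb(\omega\in E_{W,\hat\xi})-\E\,\Gamma_W(E_{W,\hat\xi})\to0 .
\]
\end{lem}

\begin{proof}
Realize $\Pb_0$ as follows. Draw $X$ and $T$. Independently for \emph{every} $l\notin T$, draw $S_l\sim\pi(\cdot\mid W,X_l)$ and a copy $\eps_l$ of the noise, and put
\[
\omega_l=\big(S_l,\ (X_l-cX_{S_l}\one)/\vartheta,\ \eps_l\big).
\]
Finally draw $j$ uniformly from $[p]\setminus T$ and set $\omega=\omega_j$.

Given $W$, the $N=p-ms\sim p$ variables $\omega_l$ are independent with a common law $\Gamma^0_W$. This is also the conditional law of $\omega$. Averaging over $j$ and applying Lemma \ref{vc} conditionally on $W$, we get
\[
\Pb_0(\omega\in E_{W,\hat\xi})=\E_0\frac1N\sum_{l\notin T}1\{\omega_l\in E_{W,\hat\xi}\}=\E_0\,\Gamma^0_W(E_{W,\hat\xi})+o(1).
\]
The laws of $(W,\omega)$ under $\Pb$ and $\Pb_0$ are within $\Delta$, and so are the laws of $W$. By the triangle inequality, the $\Pb_0$-mean total variation distance between $\Gamma^0_W$ and $\Gamma_W$ is at most $2\Delta$. Replacing $\Gamma^0_W$ by $\Gamma_W$, and then $\Pb_0$ by $\Pb$ on both sides, costs at most $4\Delta$.
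\end{proof}

\subsection{Failure in the planted model}

\begin{prop}\label{main}
Under Assumption \ref{dim} and \eqref{A}, every sequence of blind adjustments satisfies
\[
\limsup\Pb(\Rec)\le\min\{(3+1/A)/4,\ 7/A\}.
\]
With equal weights, $\Pb(\Rec)\to0$.
\end{prop}

\begin{proof}
Fix $A'\in(1,A)$. A common factor in the weights can be absorbed in $\lambda$. We therefore scale $w$ so that $\tilde w_l=\min(w_l,2A)$ satisfies $p^{-1}\sum_l\tilde w_l=1$. Equal weights then equal one.

We apply Lemma \ref{fresh} with parameter $\xi=(Q,w_T)$ or $\xi=\tilde w_T$. Its dimension is at most $n^2+ms=O(p/\log^2p)$. Each event below is determined by the signs of at most three polynomials in $\xi$ of degree $O(s)$. Lemma \ref{vc} thus gives $\log\Pi=O(p/\log p)$, as required.

\medskip
\emph{Step 1: The weights cannot favor the active set.}
Under $\Pb_0$, the hub and the pool are uniformly distributed and independent of $w$. By Chebyshev's inequality and Lemma \ref{null}, under $\Pb$,
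\begin{equation}\label{wj}
\E\tilde w_j\to1,\qquad\frac1{|T|}\sum_{i\in T}\tilde w_i\to1\ \text{ in probability}.
\end{equation}
Let $\mathcal K_W$ be the Kullback--Leibler divergence of the law of $S$ given $W$ from the uniform law on $T_1\times\dots\times T_s$. The rows of $X_S$ have covariance $\Sigma_S=I+\delta^2(\one\one^T-I)$. By the chain rule, $\E\mathcal K_W$ is at most the divergence of $X_S$ from a standard Gaussian matrix. Using $x-\log(1+x)\le x^2$ for $x\ge-1/2$,
\begin{equation}\label{kl}
\E\mathcal K_W\le-\frac n2\log\det\Sigma_S\le\frac n2s^2\delta^4=\frac{8A^4n}{s^2}=O(\log p).
\end{equation}
For fixed $u>0$ and $\phi\in[0,2A]^T$, let
\[
E_\phi=\Big\{\frac1s\sum_{i\in S}\phi_i<\frac1{|T|}\sum_{i\in T}\phi_i-u\Big\}.
\]
Under the uniform law, Hoeffding's inequality bounds its probability by $\exp(-su^2/(2A^2))$. Data processing gives
\[
\Gamma_W(E_\phi)\le\frac{2A^2(\mathcal K_W+\log2)}{su^2}\quad\text{for every }\phi .
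\]
The mean of the right side tends to zero because $\log p=o(s)$. By Lemma \ref{fresh} with $\phi=\tilde w_T$, together with \eqref{wj} and $cs\to A$, the event
\[
\mathcal G=\Big\{c\sum_{i\in S}w_i\ge A'\Big\}
\]
has probability tending to one. Also $\Pb(\mathcal U)\to1$ by Lemma \ref{null}.

\medskip
\emph{Step 2: Optimality conditions.}
On $\Rec$, the matrix $M=X_S^TQX_S$ is invertible. Otherwise the objective would be affine near $\hat\beta$ along a null vector of $M$, contradicting uniqueness. Define
\[
h_1=QX_SM^{-1}w_S,\qquad h_2=Q\eps-QX_SM^{-1}X_S^TQ\eps,
\]
with $h_1=h_2=0$ if $M$ is singular. Where $M$ is invertible, $X_S^Th_1=w_S$ and $X_S^Th_2=0$. There the entries of $H=\det(M)\,(h_1,h_2)$ are polynomials in $(Q,w_T)$ of degree at most $s+1$.

On $\Rec$, the optimality conditions show that
\begin{equation}\label{dual}
h:=\frac{Q(y-X\hat\beta)}{n\lambda}=h_1+\frac{h_2}{n\lambda}\quad\text{lies in}\quad\mathcal C=\{x\in\R^n:|X_l^Tx|\le w_l\text{ for all }l\}.
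\end{equation}
By \eqref{hub}, on $\mathcal G$ every $x\in\mathcal C$ with $X_S^Tx=w_S$ satisfies
\begin{equation}\label{key}
w_j\ge X_j^Tx\ge A'+\vartheta z^Tx .
\end{equation}

\medskip
\emph{Step 3: The first bound.}
Let $\mathcal I$ be the event that $M$ is invertible and $h_1\in\mathcal C$. Replacing $\eps$ by $-\eps$ changes the sign of $h_2$ and leaves $h_1$ and $\mathcal C$ unchanged. If recovery occurs for both $\eps$ and $-\eps$, then \eqref{dual} and the convexity of $\mathcal C$ imply $\mathcal I$. Hence
\begin{equation}\label{sym}
2\Pb(\Rec)\le1+\Pb(\mathcal I).
\end{equation}
Put $\zeta=\vartheta z^Th_1$ and
\[
\psi(\zeta)=\min\{\max(A'+\zeta,0),\,2A'\}=\int_{-A'}^{A'}1\{\zeta>t\}\,dt .
\]
For fixed $(Q,w_T)$, the variable $\zeta$ is symmetric under $\Gamma_W$. Since $\psi(x)+\psi(-x)=2A'$, the $\Gamma_W$-mean of $\psi(\zeta)$ is $A'$. The event $\{\zeta>t\}$ is determined by the signs of $\det M$ and of the polynomial $\det(M)(\zeta-t)$. Lemma \ref{fresh} for each $t$ and dominated convergence therefore give $\E\psi(\zeta)\to A'$ for the actual adjustment.

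On $\mathcal I\cap\mathcal G$, inequality \eqref{key} with $x=h_1$ gives $\tilde w_j\ge\psi(\zeta)$. By \eqref{wj},
\[
1\ge A'-2A'\,\Pb(\mathcal I^c)-o(1).
\]
Thus $\Pb(\mathcal I)\le(1+1/A')/2+o(1)$, and \eqref{sym} yields $\Pb(\Rec)\le(3+1/A')/4+o(1)$.

\medskip
\emph{Step 4: The remaining bounds.}
We have $\|P_Hz\|>t$ exactly when the $2\times2$ matrix $H^T(zz^T-t^2I_n)H$ has a positive eigenvalue. This is determined by the signs of its trace, its determinant and $\det M$. For fixed $(Q,w_T)$, the variable $\|P_Hz\|^2$ is stochastically dominated by $\chi^2_2$ under $\Gamma_W$. Lemma \ref{fresh} gives, for fixed $t>0$,
\begin{equation}\label{tail}
\limsup\Pb(\|P_Hz\|>t)\le e^{-t^2/2}.
\end{equation}
At least half of the weights are at most $2$. On $\Rec\cap\mathcal U$, the first part of \eqref{U} and \eqref{dual} then force $\|h\|\le4$. If $\mathcal G$ also holds, \eqref{key} gives $w_j\ge A'-4\|P_Hz\|$. So either $\tilde w_j\ge A'/2$ or $\|P_Hz\|>A'/8$. By Markov's inequality, \eqref{wj} and \eqref{tail},
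\[
\limsup\Pb(\Rec)\le2/A'+e^{-A'^2/128}\le7/A' .
\]
Letting $A'\uparrow A$ here and in Step 3 proves the first assertion.

With equal weights, the second part of \eqref{U} forces $\|h\|\le2/\sqrt{\log p}$. Then \eqref{key} requires $\|P_Hz\|\ge(A'-1)\sqrt{\log p}/2$, whose probability tends to zero by \eqref{tail}.
\end{proof}

\subsection{Proofs of Theorems \ref{lower} and \ref{glm}}

\begin{proof}[Proof of Theorem \ref{lower}]
Any $A\in(1,r^{-1/2})$ satisfies \eqref{A}, so Proposition \ref{main} applies. It remains to raise the strength of the factor. Replace the $p-s-1$ zero loadings by independent uniform signs times $\mu$, where $\mu^2=p^\alpha/(p-s-1)$. For large $p$, every resulting $b$ lies in $\mathcal F_\alpha$.

Given $f$ and the planted indices, the modified columns are independent with density $\bar L=(L_{\mu,f}+L_{\mu,-f})/2$. Averaged over $f$, the $\chi^2$ divergence of one such column from $N(0,I_n)$ is
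\[
\tfrac12\big\{(1-\mu^2)^{-n}+(1+\mu^2)^{-n}\big\}-1=O(n^2\mu^4),
\]
because $n\mu^2\to0$. Hence the Kullback--Leibler divergence of the new law of $(T,j,X,S,\eps)$ from $\Pb$ is
\[
O(pn^2\mu^4)\le p^{4\nu+2\alpha-1+o(1)}\to0 .
\]
By Pinsker's inequality, Proposition \ref{main} also bounds the average probability of recovery under this prior on $\mathcal F_\alpha\times\mathcal B$. The infimum is at most the average. Now let $A\uparrow r^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{glm}]
Fix $A\in(1,r^{-1/2})$. As in the preceding proof, it suffices to work under $\Pb$. Lemmas \ref{null} and \ref{fresh} do not use the law of $\eps$.

For given $\xi$ and $\lambda$, restrict \eqref{mest} to $\beta$ supported on $S$. The gradient of the loss at the fitted vector is the same for all minimizers. Indeed, the loss is affine on the segment between two optimal fitted vectors, and a differentiable convex function has constant gradient on such a segment. Let $h_{\xi,\lambda}$ be this gradient times $-1/\lambda$, or zero if there is no minimizer. It is a function of $(\xi,\lambda,W,S,\eps)$.

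Suppose that a solution of the full problem has the correct signs. It also solves the restricted problem, so $h=h_{\hat\xi,\lambda}$ satisfies $X_S^Th=\one$ and $\|X^Th\|_\infty\le1$. By \eqref{hub}, $z^Th\le1-cs$ for large $p$. On $\mathcal U$ we also have $\|h\|\le2/\sqrt{\log p}$. For large $p$ it follows that $\omega\in E_{W,\hat\xi}$, where
\[
E_{W,\xi}=\Big\{z^Th_{\xi,\lambda}<-\tfrac14(A-1)\sqrt{\log p}\,\|h_{\xi,\lambda}\|\ \text{ for some }\lambda\in\Lambda_\xi\Big\}.
\]
There are $|\Xi|=e^{o(p)}$ such events, and $\Gamma_W(E_{W,\xi})\le|\Lambda_\xi|\,p^{-(A-1)^2/32}\to0$ uniformly. Lemma \ref{fresh} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{sdp}}

Choose $\tau\in(0,1/4)$ with
\begin{equation}\label{tau}
(1+\eta/2)(1-2\tau)^3>1 .
\end{equation}
Condition on $F$, and put $Q^0=I_n-P_F$ and $N=n-\operatorname{rank}(F)\ge n-K$. Let $G^0$ and $R^0$ be the corresponding matrices in Lemma \ref{pdw}. Since $Q^0X=Q^0U$, we have $G^0_{ll}\sim d_l\chi^2_N/n$. Thus $\min_lG^0_{ll}\ge d/4$ with probability tending to one. Moreover, $R^0$ is the Gram matrix of independent uniform unit vectors $v_1,\dots,v_p$ in an $N$-dimensional space.

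We use two standard facts about such vectors. For a unit vector $e$,
\begin{equation}\label{mgf}
\E\exp(t\,v_l^Te)\le\exp(t^2/(2N)).
\end{equation}
For fixed $J$ and $x>0$ with $|J|+x\le N$, and an absolute constant $C$,
\begin{equation}\label{gram}
\Pb\Big(\|R^0_{JJ}-I\|>C\sqrt{(|J|+x)/N}\Big)\le2e^{-x}
\end{equation}
(Vershynin, 2012, Theorem 5.58).

First we show that $Q^0$ is feasible. Integrating \eqref{mgf} over a Gaussian $t$ gives $\E\exp\{(1-2\tau)N(v_l^Te)^2/2\}\le(2\tau)^{-1/2}$. Given $v_l$, the entries $R^0_{il}$ with $i\in J$ are independent. Markov's inequality yields
\[
\Pb\Big(\sum_{i\in J}(R^0_{il})^2>\frac{(1-2\tau)^2}{s}\Big)\le(2\tau)^{-s/2}\,p^{-(1+\eta/2)(1-2\tau)^3s}.
\]
There are at most $p^{s+1}$ pairs $(l,J)$. By \eqref{tau} and $s\to\infty$, constraint \eqref{C1} holds with probability tending to one. Next apply \eqref{gram} with $x=(q+1)\log p$. With probability at least $1-2/p$, all sets of size $q$ satisfy $\|R^0_{JJ}-I\|\le C\sqrt{2q}/s$. This gives \eqref{C2} once the constant $q$ satisfies $C\sqrt{2q}\le\tau(q-1)$.

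On these events the maximizer $Q$ has $\min_lG_{ll}\ge d/4$, so $w_i|\beta_i^*|\ge6\lambda$ on the support. The matrix $R-I$ has zero diagonal. For $|J'|=s$, padding submatrices with zeros and using \eqref{C2},
\[
R_{J'J'}-I=\binom{s-2}{q-2}^{-1}\sum_{J\subseteq J',\,|J|=q}(R_{JJ}-I)\succeq-\tau\,\frac{q-1}{s-1}\binom{s-2}{q-2}^{-1}\binom{s-1}{q-1}I=-\tau I .
\]
Together with \eqref{C1}, this shows that for $|J|\le s$, $l\notin J$ and any signs,
\[
|R_{lJ}R_{JJ}^{-1}\varsigma_J|\le\frac{1-2\tau}{\sqrt s}\cdot\frac{\sqrt s}{1-\tau}\le1-\tau .
\]
Since $(X,Q)$ is independent of $\eps$, Lemma \ref{pdw} applies. \qed

\subsection{Proof of Theorem \ref{strong}}

(i) Define $G^0,R^0,v_l$ as above, with $N=n-1$. By \eqref{gram}, $\|R^0_{SS}-I\|=o_\Pb(1)$. For $J=S\setminus\{l\}$ we can write $R^0_{lJ}(R^0_{JJ})^{-1}\varsigma_J=v_l^Tg_l$, where $g_l$ is independent of $v_l$ and $\|g_l\|^2\le s/\lambda_{\min}(R^0_{SS})$. By \eqref{mgf} and a union bound,
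\begin{equation}\label{oracle}
\max_l|v_l^Tg_l|\le(1+o_\Pb(1))\sqrt{2s\log p/n}\le(1+\eta/2)^{-1/2}+o_\Pb(1).
\end{equation}
The constant on the right is below $1-\tau$ by \eqref{tau}.

Put $\theta=\|b\|^2$ and $\bar d=\sum_ld_l$. Then
\[
XX^T-\bar dI_n=\theta ff^T+f(Ub)^T+Ubf^T+(UU^T-\bar dI_n).
\]
We have $\|f\|^2/n\to1$ in probability and $\|Ub\|=O_\Pb(\sqrt{n\theta})$. Bernstein's inequality on a $1/4$-net of the unit sphere gives $\|UU^T-\bar dI_n\|=O_\Pb(\sqrt{np}+n)$. By the Davis--Kahan theorem, the leading eigenvector $\hat f$ satisfies
\[
\|P_{\hat f}-P_f\|=O_\Pb\big(\theta^{-1/2}+\theta^{-1}\sqrt{p/n}\big)=o_\Pb(s^{-3/2}),
\]
where we used $n\ge s$ and $\alpha>1/2+\nu\ge3\nu$.

With probability tending to one, $\max_l\|X_l\|^2\le2n$ and $\min_lG^0_{ll}\ge1/3$. Hence $Q=I_n-P_{\hat f}$ satisfies $\min_lw_l\ge1/2$ with probability tending to one, and $\|R-R^0\|_{\max}=o_\Pb(s^{-3/2})$. In particular $\|R_{SS}-I\|=o_\Pb(1)$. Since $\|R^0_{lJ}\|^2\le\|R^0_{JJ}\|$, replacing $R^0$ by $R$ changes the left side of \eqref{ic} by at most
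\[
O_\Pb\big(s^{3/2}\|R-R^0\|_{\max}\big)=o_\Pb(1),
\]
uniformly in $l$. All bounds are uniform in $b$ and $\beta^*$. The claim follows from \eqref{oracle} and Lemma \ref{pdw}.

\medskip
(ii) Give loading zero to the first $\lfloor p/2\rfloor$ variables and loading $1/2$ to the others. This vector is in $\mathcal F_\alpha$ for large $p$. Place the signal uniformly at random in the first group. The second group then acts as an independent random seed. Recovery in the full problem implies recovery in the problem restricted to the first group. After renaming $\lfloor p/2\rfloor$ as $p$ and decreasing $\eta$ slightly, it suffices to treat a standard Gaussian design with an independent uniform $S$.

Choose $A>1$ with $A^2(1-\eta/2)<1$. Condition \eqref{A} holds with $\kappa=0$. We claim that under the planted law, $(X,S)$ is within $o(1)$ in total variation of this independent pair. By \eqref{kl}, the divergence of $X_S$ from a standard Gaussian matrix is $O(n/s^2)=o(1)$. Given $(S,X_S)$, the other columns have density
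\[
\frac1{p-s}\sum_{l\notin S}L_{\rho,v}(X_l),\qquad\rho v=cX_S\one,\qquad\rho^2=1-\vartheta^2=(1+o(1))\frac{A^2}s,
\]
where $v\sim N(0,I_n)$. By Lemma \ref{cover}, its mean $L^1$ distance from one is at most
\[
p^{\,t\{A^2(1-\eta/2)-1/(1+t)\}+o(1)},
\]
which tends to zero for small fixed $t$. This proves the claim. Proposition \ref{main} now bounds the average probability of recovery by $(3+1/A)/4+o(1)$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}.
\item \'Cevid, D., B\"uhlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.} 21.
\item Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.
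\item Cuff, P. (2013). Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory} 59.
\item Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\item Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. \emph{J. Econometrics} 216. arXiv:1612.08490.
\item Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.
\item Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. \emph{Electron. J. Stat.} 9.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. \emph{FOCS}. arXiv:2106.09207.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
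\item Kneip, A. and Sarda, P. (2011). Factor models and variable selection in high-dimensional regression analysis. \emph{Ann. Statist.} 39.
\item Koiran, P. and Zouzias, A. (2014). Hidden cliques and the certification of the restricted isometry property. \emph{IEEE Trans. Inform. Theory} 60.
\item Nouraie, M. and Muller, S. (2026). Decorrelation before variable selection: left and right transforms and their trade-off. arXiv:2611.20420.
\item Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.
\item Sasmal, P., Theeda, P., Jampana, P. and Sastry, C. S. (2016). Nullspace property for optimality of minimum frame angle under invertible linear operators. arXiv:1604.06615.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58.
\item Tropp, J. (2004). Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory} 50.
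\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.
\item Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55.
\item Wang, H. (2012). Factor profiled sure independence screening. \emph{Biometrika} 99.
\item Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.
\item Wauthier, F., Jojic, N. and Jordan, M. (2013). A comparative framework for preconditioned Lasso algorithms. \emph{NIPS}.
\item Wyner, A. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.
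\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7.
\end{list}

\end{document}
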